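\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\col}{\mathbf{col}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1:}\ }
\newcommand{\epf}{\hspace{\fill}$\Diamond$\medskip}

\begin{document}

\title{\Large\bf Generic Identifiability of an NDS with Unknown Subsystems and Unknown Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when external measurements of a linear networked dynamic system (NDS) determine both its subsystems and their interactions. Each subsystem has one external input, one external output, $n$ states, $p$ internal inputs and $q$ internal outputs, with $2\le p,q\le n+1$. No internal signal is measured. All entries of the subsystem matrices, including feedthrough terms, are unknown, and so is the subsystem connection matrix (SCM). Self-connections and internal feedthrough, which no experiment can separate from the other parameters, are removed by a normalization. Suppose that $pq\le 2n$ and that all in-degrees and out-degrees reach an explicit bound depending only on $n$, $p$ and $q$. It is proven that for almost all parameter values, the transfer function matrix then determines every subsystem and the SCM up to changes of local coordinates. This uniqueness is global among all NDSs with the same external channels in each subsystem and no more free parameters, whatever their subsystem orders, internal dimensions and topology. For fully connected NDSs the threshold is exact: if $pq>2n$, even local identifiability fails almost everywhere, at every network size. The proof rests on a rank test which shows that local identifiability after the loss of any one sensor implies global identifiability.
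\end{abstract}

\section{Introduction}

A model of a networked dynamic system (NDS) has two parts, namely the dynamics of its subsystems and the interactions among them. Either part may be unknown in an application, and often both are \cite{Zhou2020}. Moreover, the signals exchanged by subsystems are frequently inaccessible. Experiments then provide at most the transfer function matrix (TFM) of the whole NDS. A TFM fixes a minimal state space model only up to a transformation that mixes the states of all subsystems, and it is well known to carry less structural information in general than a network description \cite{cw2020,gw2008}.

One line of research assumes that the subsystems are known. Output-coupled subsystems are treated in \cite{vtc2021}. For a general model with separate internal and external signals, Zhou \cite{Zhou2020} proves that the subsystem connection matrix (SCM) is identifiable if two TFMs of each subsystem have full normal column rank and full normal row rank respectively. This needs at least as many sensors as internal inputs, and at least as many actuators as internal outputs. For subsystems with no transmission from internal inputs to internal outputs, an exact pairwise test is also given there. Descriptor subsystems and identifiability at a prescribed SCM are studied in \cite{zy2021}. Both \cite{Zhou2020} and \cite{zy2021} point out that unknown subsystem parameters can be moved into an augmented SCM. This creates more internal signals, however, and makes the rank conditions harder to meet.

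Another line allows unknown dynamics and restricts the interconnection. In \cite{cw2017} the interconnection signals are measured, and in \cite{hgb2019} the unknowns are scalar transfer functions on a known graph. Subspace methods are available for banded networks \cite{hv2014} and for chains of identical subsystems \cite{yvh2017}. A single subsystem is estimated in \cite{mr2014} from full or partial measurements of its interconnection signals. Global uniqueness is a separate difficulty: for networks of scalar modules, generic local identifiability has recently been shown not to imply generic global identifiability \cite{Hansson2026}.

In this paper, we take the model of \cite{Zhou2020} and regard all of its matrices as unknown. Each subsystem has order $n$, one actuator, one sensor, $p\ge2$ internal inputs and $q\ge 2$ internal outputs, so both rank conditions of \cite{Zhou2020} fail in every subsystem. We prove that if $pq\le 2n$ and every subsystem has sufficiently many neighbors, then almost every such NDS is determined by its TFM. Uniqueness holds up to an unavoidable normalization and local coordinate changes, among all NDSs on the same external channels that have no more free parameters. The required number of neighbors does not depend on the network size. For a fully connected NDS, the inequality $pq\le2n$ is also necessary, and so is a certain minimal size. To our knowledge, no global identifiability threshold has previously been established for heterogeneous unknown subsystems with unknown and unmeasured interactions.

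Some ideas in the proofs come from other work. The pairwise map of Section IV is the one behind Theorem 3 of \cite{Zhou2020}. The comparison of two solutions through a common tangent space follows Connelly \cite{Connelly2005}. The passage from redundant local uniqueness to global uniqueness is analogous to Tanigawa's theorem on bar frameworks \cite{Tanigawa2015}. The random ordering in the proof of Lemma \ref{lem:graph} is adapted from Vill\'anyi \cite{Villanyi2023}.

Section II formulates the problem. Section III states the identifiability results and the rank test behind them. Section IV verifies this test from the subsystem dimensions. Section V evaluates the bounds in some examples, and Section VI discusses what remains open. The longer proofs are collected in an appendix.

We write $\col\{\cdot\}$ for stacked matrices and $\diag\{\cdot\}$ for block diagonal ones. $\cP_m$ is the space of complex polynomials in $\lambda$ of degree at most $m$. A dot marks a first order variation, never a time derivative. \emph{Almost every} means outside a proper algebraic subset. The words open, dense and irreducible refer to the Zariski topology. A tuple of complex numbers is \emph{generic} if its entries are algebraically independent over $\mathbb Q$. A property expressed by ranks of polynomial matrices with rational coefficients holds at generic tuples if and only if it holds almost everywhere. We also use semicontinuity: the nullity of a polynomial matrix is almost everywhere no larger than at any given point.

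\section{Problem Description and Some Preliminaries}

The NDS consists of $N\ge2$ subsystems. As in \cite{Zhou2020}, it is described by
\begin{equation}
\begin{bmatrix}\delta(x_i)\\ z_i\\ y_i\end{bmatrix}
=\begin{bmatrix}
A_{\bf xx}(i)&A_{\bf xv}(i)&B_{\bf x}(i)\\
A_{\bf zx}(i)&A_{\bf zv}(i)&B_{\bf z}(i)\\
C_{\bf x}(i)&C_{\bf v}(i)&D_{\bf u}(i)\end{bmatrix}
\begin{bmatrix}x_i\\ v_i\\ u_i\end{bmatrix},
\qquad v_i=\sum_{k=1}^N\Phi_{ik}z_k .
\label{eq:model}
\end{equation}
Here $\delta$ is the time derivative or the forward shift, $x_i$ is the state, $v_i$ and $z_i$ are the internal signals, and $\Phi=[\Phi_{ik}]$ is the SCM. The TFM from the external inputs $u=\col\{u_i\}$ to the external outputs $y=\col\{y_i\}$ is denoted by $H(\lambda)$. Two assumptions are made.

\begin{itemize}
\item[A.1)] The signals $u_i$ and $y_i$ are scalar. The dimensions $n_i$, $p_i$, $q_i$ of $x_i$, $v_i$, $z_i$ satisfy $p_i,q_i\le n_i+1$.
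\item[A.2)] The NDS is well-posed, that is, $I-\Phi A_{\bf zv}$ is invertible, where $A_{\bf zv}=\diag\{A_{\bf zv}(i)\}$.
\end{itemize}
Additional external channels are treated in Corollary \ref{cor:general}. Put
\[
S_i=\begin{bmatrix}A_{\bf xx}(i)&B_{\bf x}(i)\\ C_{\bf x}(i)&D_{\bf u}(i)\end{bmatrix},\qquad
F_i=\begin{bmatrix}A_{\bf xv}(i)\\ C_{\bf v}(i)\end{bmatrix},\qquad
E_i=\begin{bmatrix}A_{\bf zx}(i)&B_{\bf z}(i)\end{bmatrix}.
\]
The bounds in A.1) only exclude redundant internal signals, since $F_i$ has $n_i+1$ rows and $E_i$ has $n_i+1$ columns.

When the subsystems are unknown, some parameters cannot be separated even by measuring all states. Let $\Psi=(I-\Phi A_{\bf zv})^{-1}\Phi$. Replace $S_i$ by $S_i+F_i\Psi_{ii}E_i$, $A_{\bf zv}$ by $0$, and $\Phi$ by the off-diagonal block part of $\Psi$. The trajectories of $(u,x,y)$ do not change. We call the result the \emph{normalization} of the NDS. Except in Corollary \ref{cor:general}, all NDSs are assumed to be normalized, so that $A_{\bf zv}=0$ and $\Phi_{ii}=0$. The lumped model is then
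\begin{equation}
\begin{bmatrix}\delta(x_i)\\ y_i\end{bmatrix}=\sum_{k=1}^N M_{ik}\begin{bmatrix}x_k\\ u_k\end{bmatrix},
\qquad M_{ii}=S_i,\qquad M_{ik}=F_i\Phi_{ik}E_k\quad(i\ne k).
\label{eq:lumped}
\end{equation}

An \emph{architecture} $\cA$ consists of the integers $n_i,p_i,q_i$ and a set $\mathcal E$ of pairs $(i,k)$ with $i\ne k$, outside which $\Phi_{ik}=0$. If $(i,k)\in\mathcal E$, then $k$ is an in-neighbor of $i$ and $i$ is an out-neighbor of $k$. The architecture is \emph{fully connected} if $\mathcal E$ contains all such pairs. The parameter vector $\theta\in\Theta(\cA)$ lists the entries of all $S_i$, $F_i$, $E_i$ and of all $\Phi_{ik}$ with $(i,k)\in\mathcal E$.

Two parameter vectors are \emph{equivalent} if they differ by changes of the local coordinates $x_i$, $v_i$, $z_i$. That is, for some invertible $T_i$, $P_i$, $Q_i$ and with $\hat T_i=\diag\{T_i,1\}$,
\begin{equation}
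S_i'=\hat T_iS_i\hat T_i^{-1},\quad F_i'=\hat T_iF_iP_i^{-1},\quad
E_i'=Q_iE_i\hat T_i^{-1},\quad \Phi_{ik}'=P_i\Phi_{ik}Q_k^{-1}.
\label{eq:equiv}
\end{equation}
These changes preserve the TFM and form a group of dimension $\gamma=\sum_i(n_i^2+p_i^2+q_i^2)$. The number of free parameters of $\cA$ is therefore defined as
\begin{equation}
\nu(\cA)=\dim\Theta(\cA)-\gamma
=\sum_{i=1}^N\big[2n_i+1+p_i(n_i+1-p_i)+q_i(n_i+1-q_i)\big]+\sum_{(i,k)\in\mathcal E}p_iq_k .
\label{eq:nu}
\end{equation}

\begin{definition}
A \emph{rival} of $\theta\in\Theta(\cA)$ is an NDS $\theta'\in\Theta(\cA')$ with $N$ subsystems which has the same TFM and satisfies $\nu(\cA')\le\nu(\cA)$. The NDS $\theta$ is \emph{jointly identifiable} if every rival has $\cA'=\cA$ and is equivalent to $\theta$.
\end{definition}

This is stronger than global identifiability within $\Theta(\cA)$, because the architecture must be recovered too. Some restriction on $\cA'$ is needed. In a fully connected architecture with $p_i'=q_i'=n_i+1$, every block matrix is a lumped model, so every state transformation of the whole NDS gives another NDS with the same TFM.

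Two known results will be used. The first is the infinitesimal form of the state space isomorphism theorem \cite{gw1974}.

\begin{lemma}
Let $(A,B,C,D)$ be minimal, and let $(\dot A,\dot B,\dot C,\dot D)$ leave its TFM unchanged to first order. Then $\dot D=0$, and there is a unique $X$ with $\dot A=XA-AX$, $\dot B=XB$ and $\dot C=-CX$.
\label{lem:similar}
\end{lemma}

\pf{} The variation of the TFM is realized by $\left[\begin{smallmatrix}A&\dot A\\0&A\end{smallmatrix}\right]$, $\col\{\dot B,B\}$, $[C\;\,\dot C]$ and $\dot D$. It vanishes, so $\dot D=0$ and the reachable subspace is unobservable. By minimality, this subspace projects onto the second factor and meets the first factor only in zero. It is thus a graph $\{\col\{X\xi,\xi\}\}$, and the three equations follow. Uniqueness follows from reachability. \epf

A linear functional $h$ on $\cP_{2n}$ defines the symmetric form $(f,g)\mapsto h(fg)$ on $\cP_n$, whose matrix is a Hankel matrix. By the \emph{rank} and the \emph{radical} of $h$ we mean the rank and the null space of this form. The second result describes the secant varieties of a rational normal curve \cite{Eisenbud1988}.

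\begin{lemma}
For $1\le\rho\le n$, the functionals of rank $\rho$ form an irreducible variety of dimension $2\rho$.
\label{lem:hankel}
\end{lemma}

\section{NDS Joint Identifiability}

An architecture has \emph{type} $(n,p,q)$ if $(n_i,p_i,q_i)=(n,p,q)$ for every $i$. Its subsystems still have unrelated matrices. For such a type, define
\[
\kappa=\max\{p(n+1-p),\;q(n+1-q)\}.
\]
The main result is the following, and its proof is given in the appendix.

\begin{theorem}
Let $\cA$ have type $(n,p,q)$ with $p,q\ge2$ and $pq\le 2n$. Assume that each subsystem has at least $(\kappa+1)^3$ in-neighbors and at least $(\kappa+1)^3$ out-neighbors. Then almost every $\theta\in\Theta(\cA)$ is jointly identifiable.
\label{th:main}
\end{theorem}

The rivals in this theorem need not be close to $\theta$, have a common type, or avoid any exceptional set. The degree bound does not involve $N$, so arbitrarily large networks of bounded degree are included. The edges of $\cA$ can already be seen in $H(\infty)$ for almost every $\theta$. The substance of the theorem is that the TFM also determines how the state space splits into subsystems, and with it all subsystem matrices and all blocks of the SCM.

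For the unrestricted model of \cite{Zhou2020}, we obtain the following statement.

\begin{corollary}
Consider (\ref{eq:model}) with an arbitrary SCM, without normalization, and with at least one external input and one external output in each subsystem. Let the type satisfy $p,q\ge2$ and $pq\le2n$, and let $N>(\kappa+1)^3$. For almost every such NDS, each well-posed NDS with the same dimensions and the same TFM has an equivalent normalization. Here the entry $1$ of $\hat T_i$ in (\ref{eq:equiv}) is replaced by identity matrices of the appropriate sizes.
\label{cor:general}
\end{corollary}

\pf{} Normalize both NDSs, and retain only the first external input and output of each subsystem. This is a rational map onto the parameter space of the fully connected architecture. So for almost every NDS, the retained part is minimal and Theorem \ref{th:main} provides $T_i,P_i,Q_i$ for it. The two complete lumped models are then minimal and similar. Their similarity also relates the retained parts, and hence equals $\diag\{T_i\}$. This gives (\ref{eq:equiv}) for $S_i$. The retained columns of the off-diagonal blocks give $(F_i'P_i-\hat T_iF_i)\Phi_{ik}\bar E_k=0$, where $\bar E_k$ is the retained part of $E_k$. The block row $[\Phi_{ik}\bar E_k]_{k\ne i}$ has rank $p$ almost everywhere, so $F_i'P_i=\hat T_iF_i$. The argument for $E_i$ is the transposed one. \epf

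A dimension count shows that the inequality $pq\le2n$ cannot be relaxed.

\begin{theorem}
Let $\cA$ be fully connected of type $(n,p,q)$ with $2\le p,q\le n+1$, and assume that
\begin{equation}
(N-1)(2n+1-pq)<p(n+1-p)+q(n+1-q).
\label{eq:count}
\end{equation}
Then almost every $\theta\in\Theta(\cA)$ is a limit of inequivalent real parameter vectors in $\Theta(\cA)$ with the same TFM. If $pq>2n$, this is the case for every $N\ge2$.
\label{th:nec}
\end{theorem}

\pf{} Proper $N\times N$ TFMs of McMillan degree at most $Nn$ depend on $N^2(2n+1)$ parameters. By (\ref{eq:nu}), inequality (\ref{eq:count}) says that $\nu(\cA)>N^2(2n+1)$. Near a real point where the differential of $\theta\mapsto H$ has maximal rank, the real fiber is therefore a manifold of dimension greater than $\gamma$. An equivalence class is a semialgebraic set of dimension at most $\gamma$, which proves the first claim. If $pq>2n$, the left side of (\ref{eq:count}) is nonpositive. The right side is positive unless $p=q=n+1$, in which case the left side is $-(N-1)n^2<0$. \epf

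Thus, for $2\le p,q\le n+1$ and $N>(\kappa+1)^3$, almost every fully connected NDS of type $(n,p,q)$ is jointly identifiable if and only if $pq\le2n$.

The global part of Theorem \ref{th:main} comes from a test that applies to architectures with unequal dimensions as well. Write $\nu=\nu(\cA)$. Let $\Lambda(\theta)$ list the coefficients of $\lambda^0,\lambda^{-1},\dots,\lambda^{-\nu}$ in the expansion of $H$ at infinity. Let $\Lambda_j(\theta)$ be the same list with the $j$-th row of $H$ deleted. Both maps are polynomial. The map $\Lambda_j$ does not depend on the $n_j+p_j+1$ entries of $C_{\bf x}(j)$, $C_{\bf v}(j)$ and $D_{\bf u}(j)$, which describe the $j$-th sensor.

\begin{theorem}
Assume for each $j$ that $q_j\ge1$, that subsystem $j$ has at least $p_j$ in-neighbors, and that at some real or complex parameter vector
\begin{equation}
\operatorname{rank}\,d\Lambda_j\ \ge\ \nu-(n_j+p_j+1).
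\label{eq:rank}
\end{equation}
Then for almost every $\theta\in\Theta(\cA)$, every rival has $n_i'=n_i$ for all $i$, and there are invertible $T_i$ such that $M_{ik}'=\hat T_iM_{ik}\hat T_k^{-1}$ for all $i$ and $k$.
\label{th:global}
\end{theorem}

The proof is in the appendix. Condition (\ref{eq:rank}) expresses local identifiability, up to equivalence, after the loss of sensor $j$. Under this condition, the only way to vary row $j$ of $H$ alone is to vary that sensor. A rival can vary its own $j$-th sensor too, and this forces its $j$-th state to be a function of the true $j$-th state.

\section{Dependence on Subsystem Dimensions}

This section establishes (\ref{eq:rank}) under the hypotheses of Theorem \ref{th:main}. All of its proofs are deferred to the appendix. We assume throughout that $p,q\ge2$ and $pq\le2n$. Then $p,q\le n$ and $\kappa\ge n\ge2$. Also $p+q\le n+2$, because $(p-2)(q-2)\ge0$.

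Under weak coupling, the entry $H_{ik}$ is governed by a product $\ell\,\Phi_{ik}\,r$. Here $\ell\in\cP_n^{1\times p}$ is the numerator of the TFM from $v_i$ to $y_i$, and $r\in\cP_n^{q}$ is the numerator of the TFM from $u_k$ to $z_k$. For a rational matrix $Z$ with $s$ columns and a polynomial vector $r$ with $q$ entries, define
\[
\cK(Z,r)=\{\Delta\in\C^{s\times q}: Z\Delta r\equiv0\}.
\]
Each additional degree of $r$ removes a dimension from this space.

\begin{lemma}
Let the columns of $Z$ be linearly independent over $\C$, let $\mathcal L$ be a subspace of $\C^{s\times q}$, and let $r\in\cP_m^q$. Then almost every $r'\in\cP_{m+1}^q$ satisfies
\[
\dim\big(\mathcal L\cap\cK(Z,r')\big)\le\max\big\{0,\ \dim\big(\mathcal L\cap\cK(Z,r)\big)-1\big\}.
\]
\label{lem:raise}
\end{lemma}

The first part of the next lemma concerns subsystems that have a sensor. The second concerns the subsystem that has lost it.

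\begin{lemma}
(a) For generic $\ell\in\cP_n^{1\times p}$, there is an $r\in\cP_{n-1}^q$ with $\cK(\ell,r)=0$.

(b) Assume that $q\le p$. Let $A\in\C^{n\times n}$, $B\in\C^{n\times p}$, $C\in\C^{q\times n}$ be generic, and put $Z=[\,C(\lambda I-A)^{-1}B\;\;I_q\,]$. Then $\cK(Z,r)=0$ for some $r\in\cP_n^q$. If $p<n$, this $r$ can be taken in $\cP_{n-1}^q$.
\label{lem:pair}
\end{lemma}

One degree of $r$ is left unused here. It serves to detect variations of the subsystems.

\begin{lemma}
Let the columns of $Z$ be linearly independent over $\C$, and let $\cK(Z,r^0)=0$ for some $r^0\in\cP_{n-1}^q$. Let $\mathcal U$ be a finite dimensional space of rational matrices with $p$ columns and as many rows as $Z$. Assume that $\mathcal U_0=\mathcal U\cap Z\C^{s\times p}$ has codimension at most $\kappa$ in $\mathcal U$. Then for almost every choice of $\kappa$ pairs $(r_k,\Phi_k)\in\cP_n^q\times\C^{p\times q}$, each $\dot Z\in\mathcal U$ satisfying
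\[
\dot Z\Phi_kr_k\in Z\,\C^{s\times q}\,r_k,\qquad k=1,\dots,\kappa,
\]
belongs to $\mathcal U_0$.
\label{lem:star}
\end{lemma}

Now consider a bipartite graph. Each left vertex carries an $\ell\in\cP_n^{1\times p}$, each right vertex an $r\in\cP_n^q$, and each edge a $\Phi\in\C^{p\times q}$. A \emph{flex} assigns variations $\dot\ell\in\cP_n^{1\times p}$ and $\dot r\in\cP_n^q$ to the vertices so that along every edge
\begin{equation}
\dot\ell\,\Phi\,r+\ell\,\Phi\,\dot r\ \in\ \ell\,\C^{p\times q}\,r .
\label{eq:edge}
\end{equation}
In other words, a change of the SCM can compensate for these variations. A variation is \emph{trivial} if $\dot\ell=\ell P$ or $\dot r=Qr$ with a constant matrix $P$ or $Q$. Adding trivial variations does not affect (\ref{eq:edge}). Lemmas \ref{lem:pair}(a) and \ref{lem:star}, together with their transposes, give the following property.

\begin{itemize}
\item[(P)] For generic data, if (\ref{eq:edge}) holds along $\kappa$ edges at a vertex and the variations at their other ends are trivial, then the variation at this vertex is trivial.
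\end{itemize}

No subsystem is known in advance, so there is no vertex at which (P) can be started. The next lemma excludes a simultaneous deformation of all subsystems, and the one after it passes to a finite network.

\begin{lemma}
Let $\ell\mapsto\dot\ell(\ell)$ and $r\mapsto\dot r(r)$ be rational maps that satisfy (\ref{eq:edge}) for almost every $(\ell,r)$ and all $\Phi$. Then both maps take trivial values almost everywhere.
\label{lem:nosym}
\end{lemma}

\begin{lemma}
If a finite bipartite graph has minimum degree at least $(\kappa+1)^3-\kappa-3$ and carries generic data, then every flex is trivial at every vertex.
\label{lem:graph}
\end{lemma}

These lemmas lead to the required rank condition.

\begin{theorem}
Under the hypotheses of Theorem \ref{th:main}, and if $q\le p$, condition (\ref{eq:rank}) holds for every $j$.
\label{th:local}
\end{theorem}

The case $q>p$ of Theorem \ref{th:main} will be reduced to this one by transposition.

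\section{Numerical Examples of the Bounds}

Table \ref{tab:1} evaluates Theorems \ref{th:main} and \ref{th:nec} for some fully connected NDSs. Its entries hold for almost all parameter values.

\begin{table}[h]
\caption{Joint Identifiability of a Fully Connected NDS with $N\ge2$ Subsystems}
\label{tab:1}
\centering
\begin{tabular}{|c||c|c|}
\hline
Type $(n,p,q)$ & Unidentifiable for & Identifiable for\\ \hline\hline
$(1,2,2)$ & every $N$ & none\\ \hline
$(2,2,2)$ & $N\le4$ & $N\ge28$\\ \hline
$(3,3,2)$ & $N\le7$ & $N\ge126$\\ \hline
$(4,3,3)$ & every $N$ & none\\ \hline
$(5,3,3)$ & $N\le9$ & $N\ge1001$\\ \hline
\end{tabular}
\end{table}

The table shows that a large NDS can be identifiable when a small one of the same type is not. Inequality (\ref{eq:count}) explains why. Each ordered pair of subsystems contributes $2n+1$ numbers to the TFM and only $pq$ unknowns to the SCM. The surplus grows quadratically with $N$, while the number of subsystem unknowns grows linearly. For sizes between the two columns, the sufficient condition (\ref{eq:rank}) can be checked directly.

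\section{Concluding Remarks}

We have shown that the subsystem models need not be known in order to identify the interactions of an NDS. For one sensor and one actuator per subsystem, $p,q\ge2$, $pq\le2n$ and sufficiently large degrees, the TFM of almost every normalized NDS determines both, up to local coordinates and among models with no more free parameters. For large fully connected NDSs this threshold is exact.

Several questions remain. The degree bound is probably far from the smallest possible. A sparse NDS may be identifiable when $pq>2n$, and we have not compared a sparse NDS with denser models that have more parameters. Special families, such as identical or strictly proper subsystems, may lie in the exceptional set and need their own analysis. Finally, the results concern uniqueness from an exact TFM. They do not provide an efficient estimator or a bound on its sensitivity to noise.

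\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proof of Some Technical Results}

All parameters are allowed to be complex below. This loses nothing, since the real points of a proper complex algebraic subset form a proper real algebraic subset.

\pf{ of Theorem \ref{th:global}} Only finitely many architectures $\cA'$ satisfy $\nu(\cA')\le\nu$, and each has total order at most $\nu/2$. For each of them, let $\cY(\cA')$ be the closure of $\Lambda(\Theta(\cA'))$, with the same number of coefficients in every case. A proper rational matrix of McMillan degree at most $\nu$ is zero if these coefficients vanish. We may therefore identify the TFMs below with their coefficient lists.

Each $\cY(\cA')$ is irreducible, and $\dim\cY(\cA')\le\nu(\cA')$. Indeed, almost every parameter vector is equivalent to one in which $(A_{\bf xx}(i),B_{\bf x}(i))$ has companion form, and the leading square submatrices of $F_i$ and $E_i$ are identities. Such vectors form an affine space of dimension $\nu(\cA')$.

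Moreover, almost every lumped model is minimal, as one sees by taking $\Phi=0$ and minimal $S_i$. The total order of $\cA'$ is thus the largest rank attained on $\cY(\cA')$ by the block Hankel matrix of the coefficients.

Put $\cY=\cY(\cA)$. If $\cY\not\subset\cY(\cA')$, then almost every $\theta$ has no rival in $\Theta(\cA')$. We discard the exceptional $\theta$ for all such $\cA'$. We also require that the lumped model be minimal, that (\ref{eq:rank}) hold at $\theta$ for every $j$, and that $H=\Lambda(\theta)$ be a smooth point of $\cY$ whose tangent space $\mathcal T$ is the image of $d\Lambda$. All of this holds almost everywhere.

Let $\mathcal S_j$ be the span over $\C$ of the rows of the closed loop TFM from $u$ to $\col\{x_j,v_j,u_j\}$. We place its elements in row $j$ of an otherwise zero matrix. Changing the $j$-th sensor adds an arbitrary element of $\mathcal S_j$ to $H$, so $\mathcal S_j\subset\mathcal T$.

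Consider the element of $\mathcal S_j$ corresponding to $ax_j+bv_j+cu_j$. Its value at infinity has entry $c$ in position $j$, and entry $b\Phi_{jk}B_{\bf z}(k)$ in position $k\neq j$. There are at least $p_j$ in-neighbors, so we may assume that the vectors $\Phi_{jk}B_{\bf z}(k)$ span $\C^{p_j}$. The element is then strictly proper only if $b=0$ and $c=0$. By reachability, the rows of the TFM from $u$ to $x$ are independent over $\C$. Hence $\dim\mathcal S_j=n_j+p_j+1$, and the strictly proper elements of $\mathcal S_j$ are exactly those corresponding to $ax_j$.

Let $\mathcal T_j$ consist of the elements of $\mathcal T$ that vanish outside row $j$. It contains $\mathcal S_j$, so
\[
\nu\ \ge\ \dim\mathcal T=\operatorname{rank}\,d\Lambda_j+\dim\mathcal T_j\ \ge\ \operatorname{rank}\,d\Lambda_j+\dim\mathcal S_j\ \ge\ \nu .
\]
Therefore $\dim\cY=\nu$ and $\mathcal T_j=\mathcal S_j$.

Now let $\theta'\in\Theta(\cA')$ be a rival. Then $\cY\subset\cY(\cA')$, and irreducibility together with $\dim\cY(\cA')\le\nu$ gives $\cY=\cY(\cA')$. In particular the total orders agree. The lumped model of the rival is therefore minimal, and its state is $x'=Tx$ for an invertible $T$.

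Define $\mathcal S_j'$ for the rival in the same way as $\mathcal S_j$. Changing the $j$-th sensor of the rival shows that $H+\mathcal S_j'\subset\cY(\cA')=\cY$. Hence $\mathcal S_j'\subset\mathcal T_j=\mathcal S_j$. The rows of the TFM from $u$ to $x_j'$ are strictly proper elements of $\mathcal S_j'$, so $x_j'=T_jx_j$ for a constant $T_j$. Reachability gives $T=\diag\{T_j\}$. Since $T$ is invertible, every $T_j$ is square and invertible. If both NDSs are real, then so is $T$. \epf

\pf{ of Lemma \ref{lem:raise}} By semicontinuity it suffices to find one $r'$. If $\mathcal L\cap\cK(Z,r)=0$, take $r'=r$. Otherwise let $\Delta_0$ be a nonzero element of this space. Then $Z\Delta_0\not\equiv0$. Choose a point $\mu$ that is not a pole of $Z$, and $\eta\in\C^q$, with $Z(\mu)\Delta_0\eta\ne0$.

Put $r_\varepsilon=(\lambda-\mu)r+\varepsilon\eta$, and consider on $\mathcal L$ the equations
\[
Z\Delta r_\varepsilon\equiv0,\qquad Z(\mu)\Delta\eta=0 .
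\]
At $\varepsilon=0$ they define a proper subspace of $\mathcal L\cap\cK(Z,r)$. For $\varepsilon\ne0$ the second equation follows from the first by evaluation at $\mu$. Semicontinuity in $\varepsilon$ shows that $r'=r_\varepsilon$ works for small nonzero $\varepsilon$. \epf

\pf{ of Lemma \ref{lem:pair}} (a) For $\ell=[1\;\lambda\,\cdots\,\lambda^{p-1}]$ and $r=\col\{1,\lambda,\dots,\lambda^{q-1}\}$, the space $\cK(\ell,r)$ has dimension $pq-p-q+1$. Apply the transpose of Lemma \ref{lem:raise} $n-p+1$ times to raise the degree of $\ell$ to $n$. Then apply Lemma \ref{lem:raise} $n-q$ times to raise the degree of $r$ to $n-1$. The resulting dimension is at most $\max\{0,pq-2n\}=0$.

(b) Start from $Z=[\lambda^{-1}I_q\;\;0_{q\times(p-q)}\;\;I_q]$, which has the stated form with $q$ states. Put $t=\min\{q,3\}$. Let the entries of $r$ be the monomials with exponents $0,2$ if $q=2$, and with exponents $0$, $2$ and $4,\dots,q+1$ if $q\ge3$. Then $r$ has degree $q+t-2$. The span $R$ of its entries satisfies $\dim(R+\lambda^{-1}R)=q+t$. Hence
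\[
\dim\cK(Z,r)=q(p+q)-q(q+t)=q(p-t).
\]

Each additional state lowers this dimension as long as it is positive. To see this, take a nonzero $\col\{\Delta_1,\Delta_2\}\in\cK(Z,r)$, where $\Delta_1$ has $p$ rows. Then $\Delta_1r\not\equiv0$, because otherwise $\Delta_2r\equiv0$ too, and the entries of $r$ are independent. Choose a row $\eta$ and a point $\mu$ that is not a pole of $Z$, with $\eta\Delta_1r(\mu)\ne0$. Add $\varepsilon\eta/(\lambda-\mu)$ to the first $p$ entries of the first row of $Z$. For $\varepsilon\ne0$, the residue at $\mu$ imposes the equation $\eta\Delta_1r(\mu)=0$ on the new space. The argument of Lemma \ref{lem:raise} then applies.

Add $n-q$ states in this way and pass to generic $(A,B,C)$. The columns of $Z$ are now independent over $\C$, since $B$ has full column rank and $(A,C)$ is observable. Use Lemma \ref{lem:raise} to raise the degree of $r$ to some $m\ge q+t-2$. The dimension becomes at most
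\[
\max\{0,\ pq-n-m-(t-2)(q-1)\}.
\]
If $q\ge3$, then $2n\ge q^2$ gives $n-1\ge q+1$, and $m=n-1$ makes this bound zero. If $q=2$, the bound is zero for $m=n-1\ge2$ when $p<n$, and for $m=n$ when $p=n$. \epf

\pf{ of Lemma \ref{lem:star}} Elements of $\mathcal U_0$ always satisfy the stated conditions. Let $\mathcal U_1$ be a complement of $\mathcal U_0$. It suffices to find pairs for which the map
\[
(\dot Z,\Delta_1,\dots,\Delta_\kappa)\mapsto\big((\dot Z\Phi_k+Z\Delta_k)r_k\big)_{k=1}^{\kappa},\qquad\dot Z\in\mathcal U_1,
\]
is injective, because injectivity is an open condition.

Choose the pairs successively. Suppose that a nonzero $\dot Z\in\mathcal U_1$ satisfies the conditions imposed so far. It has a column $\zeta$ outside the span over $\C$ of the columns of $Z$. Choose $\Phi$ with $\dot Z\Phi=\zeta e$, where $e=[1\;0\,\cdots\,0]$. Let $\mathcal L$ consist of all $\col\{\Delta,ce\}$ with $\Delta\in\C^{s\times q}$ and $c\in\C$. Since $\cK(Z,r^0)=0$, the space $\mathcal L\cap\cK([Z\;\,\zeta],r^0)$ has dimension at most one.

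By Lemma \ref{lem:raise}, $\mathcal L\cap\cK([Z\;\,\zeta],r)=0$ for some $r\in\cP_n^q$. The pair $(r,\Phi)$ excludes $\dot Z$ and has $\cK(Z,r)=0$. After at most $\kappa$ steps no nonzero $\dot Z\in\mathcal U_1$ remains. Any remaining pairs may be taken as $(r^0,0)$. \epf

\pf{ of Lemma \ref{lem:nosym}} Consider triples $(\ell,r,h)$, where $h$ is a nonzero functional on $\cP_{2n}$ and the entries of $\ell$ and $r$ span spaces $L$ and $R$ of dimensions $p$ and $q$. Let $\mathcal V$ be the set of triples with $h(fg)=0$ for all $f\in L$ and $g\in R$.

\emph{Step 1: $\mathcal V$ is irreducible.} It is defined by $pq$ equations, so each of its components has codimension at most $pq$. Divide it into strata according to the rank $\rho$ of $h$ and the dimensions $a$ and $b$ of $L$ and $R$ modulo the radical. Orthogonality requires $e=\rho-a-b\ge0$. Each nonempty stratum is irreducible, as is seen by choosing first $h$, then $\ell$, and then $r$.

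The stratum with $\rho=n+1$ is nonempty exactly when $p+q\le n+1$, and it has codimension $pq$. For $\rho\le n$, put $a'=p-a$ and $b'=q-b$. By Lemma \ref{lem:hankel}, the codimension is
\[
(2n+1-2\rho)+a'(\rho-a)+b'(\rho-b)+ab=pq+w,
\]
where
\[
w=2(n-\rho)+1+e(a'+b')-a'b' .
\]
If $a'b'=0$, then $w>0$. If $a',b'\ge1$, then $w\ge2(n-a-b)+1-a'b'$. This is positive when $a'\ge2$, because
\[
2n\ge pq=aq+a'b+a'b'\ge2a+2b+a'b',
\]
and likewise when $b'\ge2$. If $a'=b'=1$, then $w=2(n+2-p-q)\ge0$. This vanishes only when $p+q=n+2$, which forces $\rho=n$.

So exactly one stratum has codimension $pq$, whether $p+q\le n+1$ or $p+q=n+2$, and all others have larger codimension. Hence $\mathcal V$ is irreducible.

\emph{Step 2: specialization.} Let $\mathcal V^\circ$ be the open subset of $\mathcal V$ on which both rational maps are defined. Since $pq<2n+1$, every pair $(\ell,r)$ with independent entries occurs in $\mathcal V$. By (\ref{eq:edge}), the entries of $\ell$, $r$ and their variations satisfy
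\begin{equation}
h\big(\dot\ell^{(c)}r^{(d)}+\ell^{(c)}\dot r^{(d)}\big)=0,\qquad 1\le c\le p,\quad 1\le d\le q,
\label{eq:hid}
\end{equation}
on a nonempty open subset of $\mathcal V$. By Step 1, this holds on all of $\mathcal V^\circ$.

Fix $d$. Let $\mathcal W\subset\mathcal V$ consist of the triples in which $h$ has rank $n$ and radical $\C r^{(d)}$. Such a triple is obtained by choosing $h$, then $r$, and then $p$ independent elements of the orthogonal space $R^\perp$. This space has dimension $n+2-q\ge p$. Thus $\mathcal W$ is irreducible by Lemma \ref{lem:hankel}.

If $f\in\cP_n$ has $n$ distinct roots, then the sum of the evaluations at these roots has rank $n$ and radical $\C f$. Taking $f=r^{(d)}$ shows that almost every $r$ occurs in $\mathcal W$. Almost every $\ell$ occurs as well: take $f=\ell^{(1)}$, and choose the entries of $r$ in $L^\perp$ with $r^{(d)}=f$, which is possible because $\dim L^\perp=n+2-p\ge q$. Consequently $\mathcal W\cap\mathcal V^\circ$ is open and dense in $\mathcal W$.

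On this set the first term of (\ref{eq:hid}) vanishes, so $h(\ell^{(c)}\dot r^{(d)})=0$. Take any of its points and keep $(r,h)$ fixed. Then $\ell$ can vary over a nonempty open subset of $(R^\perp)^p$, while $\dot r$ stays fixed. Hence $\dot r^{(d)}\in R^{\perp\perp}$, and this space equals $R$ because $R$ contains the radical. So $\dot r^{(d)}\in R$ for almost every $r$ and every $d$, which means that $\dot r$ is trivial. The argument for $\dot\ell$ is symmetric. \epf

\pf{ of Lemma \ref{lem:graph}} All variations are taken modulo trivial ones. Each vertex then contributes at most $\kappa$ unknowns.

\emph{Step 1: stars.} Let $m>\kappa$ and let $r_1,\dots,r_m$ be generic. Define $\mathcal X_m$ as the space of tuples $(\dot r_1,\dots,\dot r_m)$ with the following property: for almost every $(\ell,\Phi_1,\dots,\Phi_m)$, some $\dot\ell$ satisfies (\ref{eq:edge}) with each $(\Phi_k,r_k,\dot r_k)$. Its dimension is the same for all generic tuples, since any two of them are related by a field automorphism of $\C$. We claim that
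\begin{equation}
\mathcal X_m=0\quad\text{for all } m\ge m_0=\kappa^2+\kappa+1 .
\label{eq:X}
\end{equation}

Take an element of $\mathcal X_m$. By (P), any $\kappa$ of the $m$ conditions determine $\dot\ell$. By Cramer's rule, $\dot\ell$ can be represented by a rational function of the data. Each edge can be omitted in determining it, so it depends on none of the $\Phi_k$. We obtain a rational map $\dot\ell(\ell)$, and by linearity the $m$ conditions hold for all $\Phi_k$.

If this map is trivial, then so is every $\dot r_k$, by (P) with $\kappa$ independent choices of $(\ell,\Phi_k)$. In particular, an element of $\mathcal X_m$ whose first $\kappa$ components are trivial is zero. Hence $\dim\mathcal X_m\le\kappa^2$, and omitting the last component embeds $\mathcal X_{m+1}$ in $\mathcal X_m$.

Suppose that $\dim\mathcal X_{m+1}=\dim\mathcal X_m>0$. Fix a nonzero element of $\mathcal X_m$ and its nontrivial map $\dot\ell(\ell)$. Whenever $(r_1,\dots,r_m,r)$ is generic, this element extends to $\mathcal X_{m+1}$. So for a dense set of $r$, some $\dot r$ satisfies (\ref{eq:edge}) with $\dot\ell(\ell)$ for almost every $\ell$ and all $\Phi$.

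Where $\cK(\ell,r)=0$, condition (\ref{eq:edge}) is the vanishing of minors of order $pq+1$, and these are linear in $(\dot\ell,\dot r)$. Their identical vanishing in $(\ell,\Phi)$ is an inhomogeneous linear system for $\dot r$ whose coefficients are polynomial in $r$. It is solvable for a dense set of $r$, so it has a solution rational in $r$. Lemma \ref{lem:nosym} now makes $\dot\ell(\ell)$ trivial, a contradiction.

The dimensions therefore decrease strictly until they reach zero, which proves (\ref{eq:X}). The same statement holds with the two sides exchanged.

\emph{Step 2: a random ordering.} Let $U$ be the set of vertices at which some flex is nontrivial, and suppose that $U$ is not empty. By (P), a vertex of $U$ has fewer than $\kappa$ neighbors outside $U$. As $\kappa\ge2$, its number of neighbors in $U$ is at least
\[
(\kappa+1)^3-2\kappa-2\ \ge\ (\kappa+1)m_0 .
\]
Insert the vertices of $U$ one at a time, and follow the dimension of the space of flexes of the induced subgraph. Each insertion raises it by at most $\kappa$.

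We show that inserting a vertex with at least $m_0$ earlier neighbors lowers it. By (P), restriction embeds the new space in the old one. The old space has a basis defined over the field generated by the earlier data. The data of the new vertex and its edges are algebraically independent over this field. So if every basis element extended to the new vertex, it would extend for almost every value of these data. By (\ref{eq:X}), all old flexes would then be trivial at the earlier neighbors. This is impossible, because these neighbors lie in $U$ and flexes of the whole graph restrict to old flexes.

Finally, order $U$ uniformly at random. A vertex with $d$ neighbors in $U$ has fewer than $m_0$ earlier ones with probability $m_0/(d+1)<1/(\kappa+1)$. The expected change of dimension at each vertex is therefore negative. The initial dimension is zero, so the expected final dimension is negative, which is absurd. Thus $U$ is empty. \epf

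\pf{ of Theorem \ref{th:local}} Fix $j$. Delete $y_j$, and with it the last rows of $S_j$ and $F_j$. There remain $\nu+\gamma-(n+p+1)$ parameters. We must show that on these parameters $d\Lambda_j$ has nullity at most $\gamma=N(n^2+p^2+q^2)$ somewhere. Write $A=A_{\bf xx}(j)$, $B=A_{\bf xv}(j)$ and $C=A_{\bf zx}(j)$.

\emph{Step 1: reduction to linear matrix equations.} The lumped model without $y_j$ is minimal for almost every $\theta$. Reachability is seen at $\Phi=0$. For observability, keep a single nonzero block $\Phi_{ij}$ and take generic data. An unobservable eigenvector with $x_j=0$ is zero. If $x_j\ne0$, then $x_j$ is an eigenvector of $A$ for some eigenvalue $\mu$, and
\[
y_i=\big[C_{\bf x}(i)(\mu I-A_{\bf xx}(i))^{-1}A_{\bf xv}(i)+C_{\bf v}(i)\big]\Phi_{ij}Cx_j\ne0 .
\]

By Lemma \ref{lem:similar}, each vector in the kernel of $d\Lambda_j$ determines a unique $X=[X_{ik}]$ such that $\dot M=\hat XM-M\hat X$ outside the deleted row. Here $\hat X_{ik}=\diag\{X_{ik},0\}$. The conditions $X_{ii}=0$ for all $i$ define a subspace of codimension at most $Nn^2$ in the kernel. On this subspace $X$ determines every $\dot S_i$, and with $\Delta=\dot\Phi$,
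\begin{equation}
(\hat XM-M\hat X)_{ik}=\dot F_i\Phi_{ik}E_k+F_i\Phi_{ik}\dot E_k+F_i\Delta_{ik}E_k,\qquad i\ne k,
\label{eq:lin}
\end{equation}
where the last row is omitted for $i=j$.

We allow all $\Delta_{ik}$ with $i\ne k$ to be nonzero, which can only add solutions. By semicontinuity, it suffices to find one $\theta$ at which (\ref{eq:lin}), in the unknowns $(X,\dot F,\dot E,\Delta)$ with $X_{ii}=0$, has nullity at most $N(p^2+q^2)$.

\emph{Step 2: weak coupling.} Choose a set $\mathcal O$ of $\kappa+2$ out-neighbors of $j$. For each $i\in\mathcal O$, choose a set $\mathcal N_i$ of $\kappa$ in-neighbors of $i$ other than $j$, with these sets pairwise disjoint. This is possible because all in-degrees exceed $\kappa(\kappa+2)$. Set $\Phi_{ij}=0$ for $i\notin\mathcal O$. Set $\Phi_{ik}=0$ for $i\in\mathcal O$ and $k\notin\mathcal N_i\cup\{j\}$. Take all other parameters generic.

Now replace $\Phi$ by $\varepsilon\Phi$ in (\ref{eq:lin}). Replace the unknowns $\dot E_k$, $X_{jk}$, $\Delta_{jk}$ and $\dot F_i$ $(i\ne j)$ by $\varepsilon^{-1}$ times themselves. Replace $\dot B$, which is what remains of $\dot F_j$, by $\varepsilon^{-2}\dot B$. Multiply block row $j$ by $\varepsilon$. The resulting system is polynomial in $\varepsilon$. At $\varepsilon=0$ it reads, for $i\ne j$ and $k\ne i$,
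\begin{equation}
\hat X_{ik}S_k-S_i\hat X_{ik}-F_i\Phi_{ij}E_j\hat X_{jk}
=\dot F_i\Phi_{ik}E_k+F_i\Phi_{ik}\dot E_k+F_i\Delta_{ik}E_k,
\label{eq:L1}
\end{equation}
and, for $k\ne j$,
\begin{equation}
[X_{jk}\;\;0]\,S_k-A\,[X_{jk}\;\;0]=(\dot B\Phi_{jk}+B\Delta_{jk})E_k .
\label{eq:L2}
\end{equation}
It is enough to bound the nullity of this limit system.

\emph{Step 3: polynomial form.} Let $\chi_i=\det(\lambda I-A_{\bf xx}(i))$, and put
\[
\alpha_i=\chi_i\big[\,C_{\bf x}(i)(\lambda I-A_{\bf xx}(i))^{-1}\;\;1\,\big],\qquad
\beta_i=\chi_i\,\col\big\{(\lambda I-A_{\bf xx}(i))^{-1}B_{\bf x}(i),\,1\big\},
\]
where $\alpha_i$ is used only for $i\neq j$. By observability and reachability, the entries of each of these vectors form a basis of $\cP_n$. Define
\[
\ell_i=\alpha_iF_i,\quad\dot\ell_i=\alpha_i\dot F_i,\quad r_k=E_k\beta_k,\quad\dot r_k=\dot E_k\beta_k,\quad \xi_k=[X_{jk}\;\;0]\,\beta_k .
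\]
The maps $F_i\mapsto\ell_i$ and $E_k\mapsto r_k$ are invertible over the field generated by the entries of the $S_i$. Replacing any of the $F_i$ or $E_k$ by these polynomials therefore preserves genericity.

The first $n$ entries of $S_k\beta_k$ are $\lambda$ times those of $\beta_k$, and the same is true of $\alpha_iS_i$ and $\alpha_i$. Hence $\alpha_i(\hat X_{ik}S_k-S_i\hat X_{ik})\beta_k=0$. Equations (\ref{eq:L1}) and (\ref{eq:L2}) imply
\begin{align}
&\dot\ell_i\Phi_{ik}r_k+\ell_i\Phi_{ik}\dot r_k+\ell_i\Phi_{ij}C\xi_k+\ell_i\Delta_{ik}r_k=0, && i\ne j,\ k\ne i,
\label{eq:E1}\\
&(\lambda I-A)\xi_k=(\dot B\Phi_{jk}+B\Delta_{jk})r_k, && k\ne j,
\label{eq:E2}
\end{align}
with $\xi_j=0$.

\emph{Step 4: all variations are trivial.} For $i\notin\mathcal O\cup\{j\}$, equation (\ref{eq:E1}) gives (\ref{eq:edge}). Form the bipartite graph with these $i$ on the left, all $k\ne j$ on the right, and the edges of $\mathcal E$ between them. Its minimum degree is at least $(\kappa+1)^3-\kappa-3$. By Lemma \ref{lem:graph}, all these $\dot\ell_i$ and $\dot r_k$ are trivial.

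Fix $k\ne j$. At least $\kappa$ indices $i\in\mathcal O$ have $i\ne k$ and $k\notin\mathcal N_i$. For them, (\ref{eq:E1}) gives $\ell_i\Phi_{ij}C\xi_k\in\ell_i\C^{p\times q}r_k$. Apply (P) with $C\xi_k$ in the role of the variation of $r_k$. It follows that
\begin{equation}
C\xi_k=-\Gamma_kr_k\quad\text{for a constant matrix }\Gamma_k .
\label{eq:Gamma}
\end{equation}

For $i\in\mathcal O$, substitute this in (\ref{eq:E1}) with $k\in\mathcal N_i$. Property (P) shows that $\dot\ell_i$ is trivial. Then (\ref{eq:E1}) with $k=j$ and $i\in\mathcal O$ shows, again by (P), that $\dot r_j$ is trivial.

It remains to treat $\dot B$. Let $Z$ be as in Lemma \ref{lem:pair}(b), and put $\dot Z=C(\lambda I-A)^{-1}\dot B$. Equations (\ref{eq:E2}) and (\ref{eq:Gamma}) give
\begin{equation}
\dot Z\Phi_{jk}r_k+Z\,\col\{\Delta_{jk},\Gamma_k\}\,r_k=0,\qquad k\ne j .
\label{eq:relay}
\end{equation}
If $p=n$, then $B$ is invertible, and $\dot B=BP_j$ for a constant $P_j$. If $p<n$, let $\mathcal U$ be the space of all possible $\dot Z$. By strict properness and observability, $\mathcal U_0$ corresponds to the matrices $\dot B=BP_j$. Its codimension is $p(n-p)\le\kappa$. Lemmas \ref{lem:pair}(b) and \ref{lem:star}, applied to $\kappa$ in-neighbors of $j$, give $\dot B=BP_j$ in this case too.

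\emph{Step 5: counting.} By Step 4, every solution has $\dot F_i=F_iP_i$ for $i\ne j$, $\dot B=BP_j$ and $\dot E_k=Q_kE_k$. These components lie in a space of dimension $N(p^2+q^2)$. Suppose that they all vanish.

Then (\ref{eq:relay}) and Lemma \ref{lem:pair}(b) give $\Delta_{jk}=0$. Equation (\ref{eq:E2}) gives $\xi_k=0$, so $X_{jk}=0$. Next, (\ref{eq:E1}) and Lemma \ref{lem:pair}(a) give $\Delta_{ik}=0$. Finally, (\ref{eq:L1}) reduces to $\hat X_{ik}S_k=S_i\hat X_{ik}$. Multiplication by $\beta_k$ yields $(\lambda I-A_{\bf xx}(i))[X_{ik}\;\;0]\beta_k=0$, so $X_{ik}=0$. The nullity is therefore at most $N(p^2+q^2)$. \epf

\pf{ of Theorem \ref{th:main}} Transposing an NDS exchanges $p_i$ and $q_i$ and reverses its edges. It preserves $\nu$, equivalence and the hypotheses. We may thus assume that $q\le p$. By Theorems \ref{th:local} and \ref{th:global}, for almost every $\theta$ each rival has $n_i'=n$ and
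\begin{equation}
S_i'=\hat T_iS_i\hat T_i^{-1},\qquad F_i'\Phi_{ik}'E_k'=\hat T_iF_i\Phi_{ik}E_k\hat T_k^{-1}\quad(i\ne k).
\label{eq:final}
\end{equation}
For almost every $\theta$, we have $M_{ik}\ne0$ on $\mathcal E$. Moreover, the off-diagonal part of each block row of $M$ has rank $p$, and that of each block column has rank $q$. Hence $\mathcal E\subset\mathcal E'$, $p_i'\ge p$ and $q_i'\ge q$.

We can pass from $\cA'$ to $\cA$ by deleting the extra edges and then lowering the $p_i'$ and $q_i'$ one unit at a time. Deleting an edge lowers (\ref{eq:nu}). Lowering $p_i'$ by one lowers it by
\[
n+2-2p_i'+\sum_{k:(i,k)\in\mathcal E}q_k'\ \ge\ -n+2(\kappa+1)^3\ >\ 0,
\]
and the same holds for $q_i'$. Since $\nu(\cA')\le\nu(\cA)$, no such step can occur, and $\cA'=\cA$.

By (\ref{eq:final}), the matrices $F_i'$ and $\hat T_iF_i$ now have the same column space, of dimension $p$. Likewise $E_k'$ and $E_k\hat T_k^{-1}$ have the same row space, of dimension $q$. So $F_i'=\hat T_iF_iP_i^{-1}$ and $E_k'=Q_kE_k\hat T_k^{-1}$ for invertible $P_i$ and $Q_k$. Canceling the full rank factors in (\ref{eq:final}) gives $\Phi_{ik}'=P_i\Phi_{ik}Q_k^{-1}$, which establishes (\ref{eq:equiv}). \epf

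\end{document}
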